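# Epistemic Uncertainty and Delayed Generalization Beyond the Linear-Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can fit its training data long before it generalizes, and its uncertainty can peak along the way. For Bayesian linear regression, Qchohi & Rossi (2026) derived the delay between the training and generalization uncertainty peaks from explicit Gaussian dynamics and several closure approximations. We prove a delay law for Bayesian generalized linear models with smooth convex losses, where the dynamics are nonlinear and the posterior is not Gaussian. No closure approximation is assumed. The law covers every such model at aspect ratios $\lambda\in[0.4,1)$, and smaller ratios under an explicit condition that always holds in the linear case. It recovers the linear formula and corrects it when the posterior variance is comparable to the tolerance. Near interpolation, the harmonic mean of the loss curvature sets the delay, which for logistic regression gives a factor exponential in the squared teacher norm.

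## 1 Introduction

Grokking is the late arrival of generalization in a model that already fits its training set (Power et al., 2022). Qchohi & Rossi (2026) observed that epistemic uncertainty (EU) rises and collapses during this transition, and explained the pattern with Bayesian linear regression. With $n$ samples, dimension $\lambda n$, likelihood variance $\sigma^2$ and prior variance $\tau^2$, their Theorem 4.1 gives the separation between the two EU peaks as

$$
\Delta t\simeq\frac{\log\frac1{1-\sqrt\lambda}}{\frac n{\sigma^2}(1-\sqrt\lambda)^2+\frac1{\tau^2}}. \tag{1}
$$

The derivation diagonalizes a linear flow. It assumes that the initial error is spread evenly over the eigenmodes, drops the stationary risk, and treats the residuals as one Gaussian. A nonlinear model has no such diagonalization, and its residuals need not be Gaussian even at late times. We ask what replaces (1) in that setting.

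**Contributions.** **(1) We determine the uncertainty curves of a nonlinear Bayesian learner.** Accuracy and uncertainty approach explicit profiles, uniformly over all training times (Lemma 3.1). **(2) We prove a delay law that contains (1).** It is computed from scalar equations and includes the stationary posterior variance (Theorem 3.1). **(3) We identify effects absent from (1).** The delay depends on the harmonic mean of the curvature and can vary with the accuracy level (Corollary 3.2).

**Related Work.** The threshold construction and the linear delay calculation originate with Levi et al. (2024). Xu et al. (2026) prove grokking bounds for ridge regression, and Gning & Dohmatob (2026) obtain sharp times in a model with one bilinear feature. Beck et al. (2024) study hard-label logistic regression near separability, which is a different mechanism. Dynamical mean-field theory describes gradient methods for nonlinear models through self-consistent equations (Celentano et al., 2021; Chen & Shen, 2025), and Liao & Mahoney (2021) describe their Hessian spectra. We are not aware of an earlier uncertainty-peak delay law for a nonlinear model.

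Three proof ideas come from elsewhere: leave-one-out trajectories (Ma et al., 2020), Dirichlet quotients (Bardos & Tartar, 1973; Foias & Saut, 1984), and the Wasserstein bound on projections of Gaussian data (Montanari & Zhou, 2022). We combine them with a volume argument that needs no spectral gap.

## 2 Generalized Linear Models and Threshold Uncertainty

### 2.1 Model and Posterior Dynamics

**Problem setup.** The rows of $X$ are independent inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, with $d/n\to\lambda\in(0,1)$. The teacher is $w_\star=be_\star$, with fixed $b\ge0$ and a unit vector $e_\star$. An input $x$ has label $y=\phi(x^\top w_\star)$, and we write $z=x^\top e_\star$. The posterior is

$$
p(w\mid\mathcal D)\propto\exp\Big(-\frac1{\sigma^2}\sum_{i=1}^n\ell(x_i^\top w,y_i)-\frac{|w|^2}{2\tau^2}\Big).
$$

Define the loss derivative, the curvature and the link slope by

$$
\psi(\xi,z)=\partial_1\ell(bz+\xi,\phi(bz)),\qquad D(z)=\partial_\xi\psi(0,z),\qquad J(z)=\phi'(bz).
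$$

**Assumption 2.1.** The link $\phi$ is $C^1$, with bounded and strictly positive derivative. We have $\psi(0,z)=0$. The function $\partial_\xi\psi$ is continuous, strictly positive, bounded, and Lipschitz in $\xi$ uniformly in $z$. The initial law is a nonrandom Gaussian $q_0=\mathcal N(\mu_0,\Sigma_0)$, with $|\mu_0|\le C_0$ and $C_0^{-1}I\preceq d\Sigma_0\preceq C_0I$ for a constant $C_0$.

Examples are the squared and log-cosh losses with identity link, for which $D=J=1$. Logistic regression on teacher probabilities is another, with $D=J=\phi'(bz)$. Strong convexity is not required.

**Dynamics.** We follow the Wasserstein gradient flow of $\mathrm{KL}(q\,\|\,p(\cdot\mid\mathcal D))$ and measure time in units of $\sigma^2/n$. By Jordan et al. (1998), $q_t$ is the law, given $X$, of

$$
dw_t=\frac{\sigma^2}n\nabla\log p(w_t\mid\mathcal D)\,dt+\sigma\sqrt{2/n}\,dB_t,\qquad w_0\sim q_0. \tag{2}
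$$

For the squared loss, $q_t$ stays Gaussian and is exactly the Bures–Wasserstein trajectory behind (1).

### 2.2 Accuracy and Uncertainty

For a tolerance $\epsilon>0$, let $p_t(x)=q_t\{w:(\phi(x^\top w)-y)^2\le\epsilon\}$. Let $\pi_{\rm emp}$ be the empirical law of the inputs and let $\pi_{\rm gen}=\mathcal N(0,I_d)$. For $r\in\{{\rm emp},{\rm gen}\}$, with $h_2$ the binary entropy, put

$$
\mathcal A_r(t)=\int p_t\,d\pi_r,\qquad \mathrm{EU}_r(t)=h_2(\mathcal A_r(t)),\qquad \mathrm{MI}_r(t)=\int h_2(p_t)\,d\pi_r .
$$

Formula (1) concerns the peaks of $\mathrm{EU}_r$. The curve $\mathrm{MI}_r$ averages the pointwise mutual information between success and $w$. The two differ in general, so we treat both.

We fix $\tau$, let $n\to\infty$, and then let $\epsilon\to0$ with $\sigma^2/\epsilon\to\beta\in[0,\infty)$. Dropping the stationary risk corresponds to $\beta=0$. For a random quantity depending on $n$ and $\epsilon$, the notation $Y\to0$ means

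$$
\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P(|Y|>\eta)=0\quad\text{for every }\eta>0.
$$

## 3 From Slow Hessian Modes to a Delay Law

The argument has three steps. First, the nonlinear trajectory aligns with the lower spectral edge of the Hessian at the teacher. Second, all vectors near that edge produce the same distribution of training residuals. Third, this distribution determines the uncertainty curves. Appendix A contains the proofs.

**Effective parameters.** Let $Z,G,G'$ be independent standard normal variables, and abbreviate $D=D(Z)$ and $J=J(Z)$. Define $\chi,\chi_0>0$ by

$$
\mathbb E\Big[\Big(\frac{\chi D}{1+\chi D}\Big)^2\Big]=\lambda,\qquad \mathbb E\Big[\frac{\chi_0D}{1+\chi_0D}\Big]=\lambda .
$$

Each left side increases strictly from $0$ to $1$, so the solutions are unique. Set

$$
\theta(z)=\frac1{1+\chi D(z)},\qquad \nu=\mathbb E[D\theta^2]=\mathbb E[D\theta]-\frac\lambda\chi,
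$$

where $\theta=\theta(Z)$. The number $\nu$ will be the spectral edge, and $\theta$ the factor by which a training residual is smaller than a test residual. The following condition prevents the teacher direction from creating an isolated slower mode:

$$
\nu_\parallel:=\mathbb E[Z^2D\theta]>\nu. \tag{E}
$$

**Proposition 3.1 (Range of validity).** *Condition (E) holds for every model in Assumption 2.1 when $\lambda\ge0.4$. It holds for all $\lambda\in(0,1)$ when $D$ is constant.*

**Limiting uncertainty curves.** Put

$$
(\theta_{\rm gen},\chi_{\rm gen})=(1,\chi_0),\qquad(\theta_{\rm emp},\chi_{\rm emp})=\Big(\theta,\frac{\chi_0}{1+\chi_0D}\Big).
$$

For $s\ge0$ and $\rho\in[0,1]$, define

$$
Y_r=J\Big(s\theta_r\sqrt\rho\,G+\sqrt{s^2\theta_r^2(1-\rho)+\beta\chi_r}\;G'\Big),\qquad P_r(s,\rho)=\mathbb P(|Y_r|\le1\mid Z,G),
$$

$$
a_r(s)=\mathbb EP_r=\mathbb E\operatorname{erf}\Big(\frac1{J\sqrt{2(s^2\theta_r^2+\beta\chi_r)}}\Big),\qquad \Psi_r(s,\rho)=\mathbb E\,h_2(P_r).
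$$

Here $s$ is the size of the transient error in units of $\sqrt\epsilon$, and $\rho$ is the share of its square that is due to bias. Each $a_r$ is continuous and decreases strictly to $0$. When $\beta=0$, we have $a_r(0)=1$.

**Lemma 3.1 (Uncertainty curves of the nonlinear model).** *Under Assumption 2.1 and (E), there are $X$-measurable $t_\epsilon\to\infty$ and $\rho_\epsilon\in[0,1]$ such that, with $s(t)=e^{-\nu(t-t_\epsilon)}$ and for both splits,*

$$
\sup_{t\ge0}\big|\mathcal A_r(t)-a_r(s(t))\big|\to0,\qquad \sup_{t\ge0}\big|\mathrm{MI}_r(t)-\Psi_r(s(t),\rho_\epsilon)\big|\to0 .
$$

**Remark 3.1.** The suprema include the early nonlinear phase. We can therefore locate global maxima without assuming that they occur late.

Let $c_*=1/(2\operatorname{erf}^{-1}(1/2)^2)\approx2.20$. For $0<p<a_{\rm gen}(0)$, define

$$
\Delta(p)=\frac1\nu\log\frac{a_{\rm emp}^{-1}(p)}{a_{\rm gen}^{-1}(p)} .
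$$

This is positive because $a_{\rm emp}>a_{\rm gen}$ on $(0,\infty)$.

**Theorem 3.1 (Delay between uncertainty peaks).** *Suppose that Assumption 2.1 and (E) hold. The times below exist with probability tending to one, and the limits hold for any choice of global maximizers.*

*(i) If $a_{\rm gen}(0)>1/2$, the peaks of $\mathrm{EU}_{\rm gen}$ and $\mathrm{EU}_{\rm emp}$ satisfy $t_{\rm peak,gen}-t_{\rm peak,emp}\to\Delta(1/2)$. In particular, for $\beta=0$,*

$$
\boxed{\;t_{\rm peak,gen}-t_{\rm peak,emp}\;\to\;\frac1{\mathbb E[D/(1+\chi D)^2]}\,\log\frac{\operatorname{median}(J|G|)}{\operatorname{median}\big(J|G|/(1+\chi D)\big)}\;}
$$

*(ii) For $0<p<a_{\rm gen}(0)$, the delay between the first times at which $\mathcal A_{\rm emp}$ and $\mathcal A_{\rm gen}$ reach $p$ tends to $\Delta(p)$.*

*(iii) Suppose either that $0<\beta<c_*/(\chi_0\sup J^2)$ and $\bar\rho=1$, or that $\beta=0$ and $\rho_\epsilon\le\bar\rho<1$ with probability tending to one. Let $\Delta t_{\rm MI}$ be the delay between the peaks of $\mathrm{MI}_{\rm emp}$ and $\mathrm{MI}_{\rm gen}$. Then the distance from $(\rho_\epsilon,\Delta t_{\rm MI})$ to the compact set*

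$$
\Big\{\big(\rho,\tfrac1\nu\log\tfrac s{s'}\big):0\le\rho\le\bar\rho,\ s\in\arg\max\Psi_{\rm emp}(\cdot,\rho),\ s'\in\arg\max\Psi_{\rm gen}(\cdot,\rho)\Big\}
$$

*tends to zero.*

The limits in (i) and (ii) do not depend on the initialization. Our first consequence concerns the models closest to linear regression.

**Corollary 3.1 (Constant curvature).** *If $D=J=1$ and $\beta<c_*(1-\lambda)/\lambda$, then for every $\lambda\in(0,1)$,*

$$
\Delta(1/2)=\frac1{(1-\sqrt\lambda)^2}\Big[\log\frac1{1-\sqrt\lambda}+\frac12\log\frac{c_*-\beta\lambda}{c_*-\beta\lambda/(1-\lambda)}\Big].
$$

Taking $\beta=0$ and restoring the time unit $\sigma^2/n$ gives (1), where the term $1/\tau^2$ is a relative correction of order $1/n$. For $\beta>0$ the delay is strictly longer, and it diverges as $\beta\uparrow c_*(1-\lambda)/\lambda$.

**Corollary 3.2 (Variable curvature).** *Let $\beta=0$.*

*(a) If $\mathbb E[1/D]<\infty$, then for each $p\in(0,1)$, as $\lambda\uparrow1$,*

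$$
\Delta(p)\sim\mathbb E[1/D]\;\frac{\log\frac1{1-\sqrt\lambda}}{(1-\sqrt\lambda)^2}.
$$

*(b) If $J$ is constant or $J=D$, then $\Delta(p)$ is independent of $p$ exactly when $D$ is constant.*

For logistic regression, $1/D=2+2\cosh(bZ)$, so the factor in (a) is $2+2e^{b^2/2}$. Inserting the average curvature into (1) would instead give $1/\mathbb ED$, which grows only linearly in $b$. Part (b) shows that having one delay for all accuracy levels, as the linear theory does, is special to constant curvature.

## 4 Conclusion and Limitations

Slow spectral modes explain delayed uncertainty peaks in a class of nonlinear, non-Gaussian Bayesian models. The early dynamics affect when the transition occurs. The separation of the EU peaks depends only on $\lambda$, $\beta$, and the curvature and link slope at the teacher.

**Limitations.** We assume Gaussian inputs, noiseless labels and a convex loss with one linear predictor, and we give no convergence rate. The theorem does not cover models with $\lambda<0.4$ that violate (E). For $\mathrm{MI}$, we neither identify a limit of $\rho_\epsilon$ nor prove that the profile has a unique maximizer.

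## A Grokking under Nonlinear Posterior Dynamics

### A.1 Notation and standard tools

For $y\in\mathbb R^n$, write $\|y\|_p=(n^{-1}\sum_i|y_i|^p)^{1/p}$. Constants $c,C>0$ do not depend on $n$, $t$ or $\epsilon$. "W.h.p." means with probability tending to one as $n\to\infty$. We use four known results.

**(T1)** (Davidson & Szarek, 2001.) For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+a$ of $\sqrt N$, except with probability at most $2e^{-a^2/2}$.

**(T2)** (Gordon, 1985.) Let $M\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$, $h\in\mathbb R^k$ and $g_0\in\mathbb R$ be independent and standard Gaussian. For compact $\mathcal S\subset\mathbb R^n$,

$$
\mathbb P\Big(\min_{|v|=1}\operatorname{dist}(Mv,\mathcal S)+g_0\ge a\Big)\ge\mathbb P\big(\operatorname{dist}(g,\mathcal S)-|h|\ge a\big).
$$

This is the min–max comparison of $\omega^\top(Mv-y)+g_0$ with $\omega^\top(g-y)+h^\top v$, minimizing over unit $v$ and $y\in\mathcal S$ and maximizing over unit $\omega$.

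**(T3)** (Silverstein & Bai, 1995.) Let $k/n\to\lambda$, and let $D_i$ be i.i.d. copies of $D$, independent of $M$. The spectral law of $n^{-1}M^\top\operatorname{diag}(D_i)M$ converges in probability to a law whose Stieltjes transform $\mathsf m(\zeta)$ satisfies $\zeta=\mathbb E[D/(1+\lambda\mathsf mD)]-1/\mathsf m$ for $\operatorname{Im}\zeta>0$.

**(T4)** (Gaussian Poincaré inequality.) A $1$-Lipschitz function of $\mathcal N(\mu,\Sigma)$ has variance at most $\|\Sigma\|_{\rm op}$.

Define

$$
F(u)=\frac1n\sum_ix_i\psi(x_i^\top u,z_i),\qquad H=\nabla F(0),\qquad Q(v)=\frac{v^\top Hv}{|v|^2}.
$$

Let $F^{(i)}$ omit the $i$th summand. Put $U_t=w_t-w_\star$, and let $u_t$ solve the noiseless flow $\dot u=-F(u)$ with $u_0=U_0$. By (T4), there are constants $c_0,R>0$ such that $\mathcal I=\{c_0\le|u_0|\le R-1\}$ holds w.h.p.

### A.2 The noiseless flow

**Lemma A.1 (Curvature bounds).** *There are $m,L>0$ and an event $\mathcal E$, determined by $X$ and holding w.h.p., on which $\|X\|_{\rm op}\le3\sqrt n$, $0\preceq\nabla F\preceq LI$ everywhere, and $\nabla F^{(i)}(u)\succeq mI$ for all $i$ and all $|u|\le R$.*

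*Proof.* The first two bounds follow from (T1) and Assumption 2.1. For small $\delta>0$, (T1) and a union bound show that w.h.p. deleting any set of at most $\delta n$ rows leaves least singular value at least $(1-\sqrt\lambda)\sqrt n/2$.

For $|u|\le R$, at most $9n(R^2+1)/\Lambda^2$ indices satisfy $\max(|x_j^\top u|,|z_j|)>\Lambda$. Choose $\Lambda$ so that this is at most $\delta n/2$. Delete those rows and row $i$. On the remaining rows, $\partial_\xi\psi$ is at least its positive minimum over $[-\Lambda,\Lambda]^2$. ∎

We work on $\mathcal E$ from now on. Any two solutions, including the zero solution, satisfy

$$
e^{-L(t-s)}|u_s-u'_s|\le|u_t-u_t'|\le|u_s-u'_s|\qquad(s\le t). \tag{3}
$$

On $\mathcal I$ we also have $|u_t|\le Re^{-mt}$.

**Lemma A.2 (Thin sets are avoided).** *Let a Borel set $\mathcal B\subset\{|u|\le R\}$ meet every translate of some $k$-dimensional subspace in a set of diameter at most $\varrho$. Both may depend on $X$. Then $\mathbb P(u_t\in\mathcal B\mid X)\le(Ce^{Lt})^d\varrho^k$.*

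*Proof.* The density of $u_0$ is at most $(Cd)^{d/2}$. By Liouville's formula, that of $u_t$ is at most $e^{Ltd}(Cd)^{d/2}$. The product of the unit balls of $\mathbb R^k$ and $\mathbb R^{d-k}$ lies in a ball of radius $\sqrt2$. Fubini's theorem therefore gives $\operatorname{vol}\mathcal B\le\varrho^kR^{d-k}(C/d)^{d/2}$. ∎

**Lemma A.3 (Residual moments).** *For every $p\ge2$, $\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal I}\|Xu_t\|_p^p]\le C_pe^{-pmt/2}$.*

*Proof.* Let $u^{(i)}$ follow $-F^{(i)}$ from $u_0$. It is independent of $x_i$, so $G_t=x_i^\top u_t^{(i)}/|u_t^{(i)}|$ is standard normal for each $t$. On $\mathcal E\cap\mathcal I$, we have $|u_t^{(i)}|\le Re^{-mt}$. Strong monotonicity of $F$ on the ball and $|\psi(\xi,z)|\le C|\xi|$ give

$$
|u_t-u_t^{(i)}|\le\frac{C|x_i|}n\int_0^te^{-m(t-s)}|x_i^\top u_s^{(i)}|\,ds .
$$

Since $|x_i|^2\le9n$, it follows that $|x_i^\top u_t|\le Ce^{-mt}\big(|G_t|+\int_0^t|G_s|\,ds\big)$. Apply Minkowski's inequality. ∎

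### A.3 Residuals at the spectral edge

Let $\mathcal P_v$ be the empirical law of $(z_i,x_i^\top v)$, and let $\mathcal P_*$ be the law of $(Z,\theta(Z)G)$.

**Lemma A.4 (Edge vectors share one residual law).** *There are numbers $\omega_n\to0$ such that w.h.p., for all unit vectors $v$,*

$$
(e_\star^\top v)^2+W_2^2(\mathcal P_v,\mathcal P_*)\le C\big(Q(v)-\nu+\omega_n\big). \tag{4}
$$

*In particular, $H\succeq(\nu-\omega_n)I$. For each $\eta>0$ there is $c_\eta\in(0,1)$ such that w.h.p. at least $c_\eta d$ eigenvalues of $H$ lie below $\nu+\eta$.*

*Proof.* The restriction $X_\perp$ of $X$ to $e_\star^\perp$ is standard Gaussian and independent of $(z_i)$. We first derive the form of the Montanari–Zhou bound that we need.

Fix $\Lambda\ge1$. Let $W(y)$ be the $W_2$ distance between the empirical law of $(\Lambda z_i,y_i)$ and the law of $(\Lambda Z,G)$. This function is $n^{-1/2}$-Lipschitz, and $W(g)\to0$ in probability for an independent standard Gaussian $g$. Hence the set

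$$
\mathcal S=\{y:|y|\le3\sqrt n,\ W(y)\ge\sqrt\lambda+1/\Lambda\}
$$

satisfies $\operatorname{dist}(g,\mathcal S)-|h|\ge\sqrt n/(2\Lambda)$ w.h.p. Applying (T2) conditionally on $(z_i)$ shows that w.h.p. $W(X_\perp v')<\sqrt\lambda+1/\Lambda$ for all unit $v'\perp e_\star$.

Let $\Lambda\to\infty$ slowly with $n$. For every such $v'$, a uniform index $I$ can then be coupled with $(Z,G)$ so that

$$
\mathbb E(z_I-Z)^2=o(1),\qquad\mathbb E(x_I^\top v'-G)^2\le\lambda+o(1).
$$

These expectations are over the coupling, and the errors are uniform in $v'$.

Write $v=\alpha e_\star+\alpha'v'$ with $\alpha'\ge0$. Put $\xi=x_I^\top v$ and $S=\alpha Z+\alpha'G$, so that $\mathbb E(\xi-S)^2\le\alpha'^2\lambda+o(1)$. With $D$ and $\theta$ evaluated at $z_I$, completing the square gives

$$
D\xi^2+\frac{(\xi-S)^2}\chi=D\theta S^2+\frac{(\xi-\theta S)^2}{\chi\theta}.
$$

The first term has expectation $Q(v)$. Since $D\theta$ is bounded and continuous and $S$ is standard normal,

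$$
\mathbb E[(D\theta)(z_I)S^2]=\alpha^2\nu_\parallel+\alpha'^2(\nu+\lambda/\chi)+o(1).
$$

Using $\theta\le1$, we obtain

$$
Q(v)-\nu+o(1)\ge\alpha^2(\nu_\parallel-\nu)+\chi^{-1}\mathbb E(\xi-\theta(z_I)S)^2 .
$$

Also $\mathbb E(S-G)^2\le2\alpha^2$, so $\mathbb E(\theta(z_I)S-\theta(Z)G)^2\le4\alpha^2+o(1)$. Together with (E), these bounds prove (4).

For the eigenvalue count, let $f(a)=\mathbb E[D/(1+aD)]-\lambda/a$ for $a>0$. We have

$$
a^2f'(a)=\lambda-\mathbb E\big[(aD/(1+aD))^2\big],
$$

so $\max f=f(\chi)=\nu$. Apply (T3) to $X_\perp$. For real $\zeta$ below the limiting support, $\mathsf m(\zeta)>0$, and continuity gives $\zeta=f(\lambda\mathsf m(\zeta))\le\nu$. Thus the support begins at or below $\nu$, and the limiting law gives positive mass to $(-\infty,\nu+\eta)$. Interlacing transfers the count to $H$. ∎

### A.4 Alignment of the nonlinear trajectory

The next result replaces the self-averaging assumption of the linear theory. Its proof shows that trajectories which decay faster than the edge rate occupy a thin set.

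**Proposition A.1 (Alignment with the edge).** *For every $\eta>0$ there is $T_1$ such that, with probability at least $1-\eta$ for all large $n$,*

$$
\sup_{t\ge T_1}Q(u_t)\le\nu+4\eta,\qquad\int_{T_1}^\infty\frac{|F(u_t)-Hu_t|}{|u_t|}\,dt\le\eta .
$$

*Proof.* Assume $\eta<1$. Let $\mathsf V$ be spanned by the eigenvectors of $H$ with eigenvalues below $\nu+\eta$, so that $\dim\mathsf V\ge c_\eta d$ w.h.p. Set $K=(L+1)/c_\eta$, $K'=K+L+1$ and $\varrho=e^{-KT}$. The time $T$ will be large and independent of $n$.

*Regular trajectories.* Let $\Theta_t$ be the $\|\cdot\|_2$ norm of $Xu_t$ after setting to zero all coordinates of modulus at most $e^{-mt/4}$. Lemma A.3 gives

$$
\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal I}\Theta_t^2]\le C_pe^{-pmt/4}\qquad\text{for every }p\ge2.
$$

Call a trajectory *regular* if it starts in $\mathcal I$ and $\int_T^\infty e^{2K't}\Theta_t^2\,dt\le1$. Take $pm/4\ge2K'+1$. By Markov's inequality, $u$ is regular with probability at least $1-C_\eta e^{-T}-o(1)$.

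*Almost monotonicity.* Let $v=u-u'$, where $u$ is regular, $u'$ is regular or zero, and $|v_T|\ge\varrho$. Write $\dot v=-Hv-f_t$. The function $\xi\mapsto\psi(\xi,z)-D(z)\xi$ has derivative bounded by $C\min(|\xi|,1)$. Clipping its arguments at $\pm e^{-mt/4}$ therefore yields

$$
|f_t|\le C\big(e^{-mt/4}|v_t|+\Theta_t+\Theta'_t\big).
$$

By (3), $|v_t|\ge e^{-(K'-1)t}$ for $t\ge T$. Thus $\delta_t=|f_t|/|v_t|$ satisfies

$$
\delta_t\le Ce^{-mt/4}+Ce^{-t}e^{K't}(\Theta_t+\Theta_t').
$$

Regularity and Cauchy–Schwarz give $\int_T^\infty(\delta_t+\delta_t^2)\,dt\le\eta$ for large $T$. Differentiating,

$$
\Big|\frac d{dt}\log|v|+Q\Big|\le\delta_t,\qquad
\dot Q=-\frac{2|(H-Q)v|^2+2\langle(H-Q)v,f_t\rangle}{|v|^2}\le\frac{\delta_t^2}2,
$$

where $Q=Q(v_t)$. In particular, $Q(v_t)\le Q(v_s)+\eta$ for $T\le s\le t$.

For large $T$ we have $|u_T|\ge c_0e^{-LT}\ge\varrho$, so these conclusions apply to $v=u$. This proves the integral bound.

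*Fast trajectories.* Choose $T_1$ with $e^{\eta(T_1-T)}>18R/\varrho$. Call a regular trajectory *fast* if $Q(u_t)>\nu+4\eta$ for some $t\ge T_1$. Its quotient then exceeds $\nu+3\eta$ throughout $[T,T_1]$, so

$$
|u_{T_1}|\le3Re^{-(\nu+3\eta)(T_1-T)} .
$$

Suppose that the difference of two fast trajectories had $v_T\in\mathsf V$ and $|v_T|\ge\varrho$. Then $Q(v_t)\le\nu+2\eta$ for $t\ge T$, and

$$
|v_{T_1}|\ge\tfrac13\varrho\,e^{-(\nu+2\eta)(T_1-T)}.
$$

By the choice of $T_1$, this contradicts the triangle inequality.

The time-$T$ positions of the fast trajectories therefore meet each translate of $\mathsf V$ in a set of diameter at most $\varrho$. Lemma A.2 bounds their probability by

$$
(Ce^{LT})^d\varrho^{c_\eta d}=(Ce^{-T})^d,
$$

which tends to zero when $T$ is large. ∎

### A.5 Stationary fluctuations

Let $d\zeta_t=-H\zeta_t\,dt+\sigma\sqrt{2/n}\,dB_t$ with $\zeta_0=0$. Given $X$, this process is independent of $u_0$ and centered Gaussian, with covariance $\frac{\sigma^2}nH^{-1}(I-e^{-2Ht})$. Write $\mathbb E_B$ for expectation over the Brownian motion.

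**Lemma A.5 (Separation of transient and noise).** *On $\mathcal E\cap\mathcal I$, for small $\sigma$, large $n$ and all $t$,*

$$
\mathbb E_B|U_t-u_t|^2\le C\sigma^2,\qquad\mathbb E_B|U_t-u_t-\zeta_t|\le C\sigma(\sqrt\sigma+e^{-mt/2}).
$$

*Moreover, uniformly in $t$,*

$$
\int\big|\sigma^{-2}\mathbb E_B(x^\top\zeta_t)^2-\chi_r(z)\big|\,d\pi_r(x)\le Ce^{-2mt}+o_{\mathbb P}(1).
$$

*Proof.* The drift of $U$ is $-F(U)-\gamma(U+w_\star)$, where $\gamma=\sigma^2/(n\tau^2)\le\sigma^2$. Since $|u_t|\le R-1$, Lemma A.1 gives, for every $v$,

$$
\langle F(u_t+v)-F(u_t),v\rangle\ge m|v|\min(|v|,1). \tag{5}
$$

Put $V=U-u$ and $\Gamma=\cosh|V|-1$. We have $\min(a,1)\sinh a\ge\cosh a-1$, and the Laplacian of $\cosh|v|$ is at most $d\cosh|v|$. By Itô's formula, the drift of $\Gamma$ is at most $-m\Gamma+C\sigma^2(\Gamma+1)$. Localization and Gronwall's inequality give $\mathbb E_B\Gamma\le C\sigma^2$. Since $|V|^2\le2\Gamma$, the first bound follows.

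The difference $\Xi=V-\zeta$ satisfies

$$
\dot\Xi=-[F(u+\Xi)-F(u)]-N-\gamma(U+w_\star),\qquad N=F(u+\Xi+\zeta)-F(u+\Xi)-H\zeta .
$$

Because $\partial_\xi\psi$ is bounded and Lipschitz, Hölder's inequality and $\min(1,a)^4\le a^2$ give

$$
|N|\le C\big\|\min(1,|X(u+\Xi)|+|X\zeta|)\big\|_4\|X\zeta\|_4\le C(|u|+|\Xi|+|\zeta|)^{1/2}\|X\zeta\|_4,
$$

where the operations inside the first norm are coordinatewise. Each $x_i^\top\zeta_t$ is Gaussian with variance at most $C\sigma^2$, and $\mathbb E_B(|\Xi|^2+|\zeta|^2)\le C\sigma^2$. Hence $\mathbb E_B|N|\le C\sigma(\sigma+e^{-mt})^{1/2}$. By (5) and $\min(a,1)\ge a-a^2$,

$$
\tfrac d{dt}|\Xi|\le-m|\Xi|+m|\Xi|^2+|N|+\gamma|U+w_\star|\quad\text{for almost every }t .
$$

Integrating and taking expectations proves the second bound.

Finally, let $\hat\chi=n^{-1}\operatorname{Tr}H^{-1}$ and $H_i=\nabla F^{(i)}(0)$. The vector $x_i$ is independent of $H_i$. When $H_i\succeq mI$, the conditional variance of $x_i^\top H_i^{-1}x_i/n$ is $O(1/n)$, and $|\operatorname{Tr}H_i^{-1}-\operatorname{Tr}H^{-1}|\le1/m$. The Sherman–Morrison formula gives

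$$
\frac1n\sum_i\Big|\frac{x_i^\top H^{-1}x_i}n-\frac{\hat\chi}{1+\hat\chi D(z_i)}\Big|=o_{\mathbb P}(1).
$$

Now use the identity $n^{-2}\sum_iD(z_i)x_i^\top H^{-1}x_i=d/n$. The law of large numbers and strict monotonicity imply $\hat\chi\to\chi_0$. For a fresh input, $x^\top H^{-1}x/n$ concentrates at $\hat\chi$. The factor $e^{-2Ht}$ contributes at most $Ce^{-2mt}$ on either split. ∎

### A.6 Accuracy and uncertainty curves

*Proof of Lemma 3.1.* Define

$$
t_\epsilon=\inf\{t:\mathbb E[|u_t|^2\mid X]\le\epsilon\},\qquad\rho_\epsilon=\big|\mathbb E[u_{t_\epsilon}\mid X]\big|^2/\epsilon .
$$

On $\mathcal E$, the conditional second moment lies between $ce^{-2Lt}$ and $R^2e^{-2mt}+o(1)$. So $t_\epsilon$ is finite for large $n$, and $t_\epsilon\to\infty$. Off $\mathcal E$, set both quantities to zero.

The curves are continuous in $t$, since $w_t$ has continuous paths and a density. Each supremum can therefore be approached at an $X$-measurable time $t$, and it suffices to treat an arbitrary such time.

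*Step 1: replicas.* Take $k$ copies of (2), independent given $X$, and put $\bar u^j=u^j_{t_\epsilon}/\sqrt\epsilon$. By (3), the flow map is $1$-Lipschitz. Applying (T4) to $|u^j_{t_\epsilon}|$ and $|u^j_{t_\epsilon}-u^l_{t_\epsilon}|$ gives

$$
|\bar u^j|\to1,\qquad\langle\bar u^j,\bar u^l\rangle-\rho_\epsilon\to0\quad(j\ne l). \tag{6}
$$

Fix $A>0$. The matrix $\tilde H=H-(\nu-\omega_n)I$ is positive semidefinite and bounded, so $|\tilde Hv|^2\le Cv^\top\tilde Hv$. Proposition A.1 then implies

$$
\sup_{t\ge t_\epsilon-A}\frac{|(H-\nu I)u_t^j|}{|u_t^j|}\to0. \tag{7}
$$

We have

$$
\tfrac d{dt}(e^{\nu t}u_t)=-e^{\nu t}\big[(H-\nu I)u_t+F(u_t)-Hu_t\big].
$$

By (7), the integral bound of Proposition A.1 and Gronwall's inequality,

$$
u_t^j/\sqrt\epsilon-s(t)\bar u^j\to0 \tag{8}
$$

uniformly for $|t-t_\epsilon|\le A$. Since $A$ is arbitrary and $|u^j_t|$ is nonincreasing, (8) holds uniformly for $t\ge t_\epsilon-A$.

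*Step 2: times $t\ge t_\epsilon-A$.* By (7), every fixed linear combination $v=\sum_j\alpha_j\bar u^j$ satisfies $|(H-\nu I)v|\to0$. Under $\pi_r$, the law of $(z,x^\top v)$ is therefore asymptotically that of $(Z,\theta_r|v|G)$. This is immediate when $|v|\to0$. Otherwise, apply (4) to $v/|v|$: its Wasserstein term handles $\pi_{\rm emp}$, and its overlap term handles $\pi_{\rm gen}$.

We now use the subsequence criterion for convergence in probability. Pass to a subsequence on which the preceding limits hold almost surely for all rational $\alpha$. For each outcome, pass to a further subsequence on which $(s(t),\rho_\epsilon)\to(s,\rho)$. Second moments are bounded, so (6) and the Cramér–Wold theorem give

$$
\big(z,(x^\top\bar u^j)_j\big)\Rightarrow\Big(Z,\big(\theta_r(\sqrt\rho\,G+\sqrt{1-\rho}\,G_j)\big)_j\Big),
$$

with independent standard normal $G_j$.

By (8) and Lemma A.5, $x^\top U_t^j/\sqrt\epsilon$ is the sum of $s\,x^\top\bar u^j$, a conditionally independent Gaussian of variance $\beta\chi_r(z)$, and a negligible error. Here we use $\int(x^\top v)^2d\pi_r\le9|v|^2$. Since $\phi$ is $C^1$, the residuals $(\phi(x^\top w_t^j)-y)/\sqrt\epsilon$ converge jointly to $k$ copies of $Y_r$ that share $(Z,G)$ and have independent $G'$.

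These copies have no atoms at $\pm1$. Given $X$, the probability that all $k$ replicas succeed is $\int p_t^k\,d\pi_r$. Averaging over the initial conditions yields

$$
\int p_t^k\,d\pi_r-\mathbb E\big[P_r(s(t),\rho_\epsilon)^k\big]\to0\qquad\text{for every }k,
$$

where the last expectation is over $(Z,G)$. The case $k=1$ gives the accuracy, and uniform polynomial approximation of $h_2$ gives $\mathrm{MI}$. The same reasoning shows that $\Psi_r$ is jointly continuous.

*Step 3: times $t\le t_\epsilon-A$.* Concavity gives $\mathrm{MI}_r\le h_2(\mathcal A_r)$ and $\Psi_r\le h_2(a_r)$. Also $a_r(s(t))\le a_r(e^{\nu A})$. It therefore suffices to show that the overall success probability is small when $A$ is large.

By Lemma A.5, $x^\top(U_t-u_t)/\sqrt\epsilon$ is tight. The variable $z$ is tight, and $\phi'$ is bounded below on compact sets. So, outside an event of arbitrarily small probability, success implies $|x^\top u_t|\le\Lambda\sqrt\epsilon$ for a constant $\Lambda$ independent of $A$. By (8) and monotonicity, $|u_t|\ge\frac12e^{\nu A}\sqrt\epsilon$ with probability tending to one. It remains to prove

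$$
\lim_{\kappa\to0}\limsup_{n\to\infty}\ \sup_{t=t(X)}\mathbb P\big(|x^\top u_t|\le\kappa|u_t|\big)=0,\qquad x\sim\pi_r. \tag{9}
$$

For $\pi_{\rm gen}$, the ratio $x^\top u_t/|u_t|$ is standard normal, so (9) holds.

For $\pi_{\rm emp}$, fix a small $\eta$ and take $T_1$ from Proposition A.1. By (4) and Markov's inequality, the contribution of $\{t\ge T_1\}$ is at most

$$
\mathbb P(\theta|G|\le\kappa+\eta^{1/4})+C\sqrt\eta+o(1).
$$

On $\{t<T_1\}$, put $k=\lceil\eta n\rceil$. By (T1) and a union bound, w.h.p. every $k$ rows of $X$ have least singular value at least $\sqrt d/2$. If $k$ coordinates of $Xu_t$ have modulus at most $\kappa R$, the projection of $u_t$ on the span of those rows has norm at most $C\kappa$. By Lemma A.2, the probability that this happens on $\mathcal I$ is at most

$$
2^n(Ce^{LT_1})^d(C\kappa)^k,
$$

which tends to zero for small $\kappa$. So this range of times contributes at most $\eta+o(1)$. Letting $\kappa\to0$ and then $\eta\to0$ proves (9). ∎

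### A.7 Peak times and consequences

*Proof of Theorem 3.1.* Fix $0<p<a_{\rm gen}(0)$. By Lemma 3.1 and continuity, each $\mathcal A_r$ starts below $p$ and reaches it, with probability tending to one. Since $a_r$ is strictly decreasing, all times at which $\mathcal A_r(t)=p$ satisfy

$$
t-t_\epsilon\to-\nu^{-1}\log a_r^{-1}(p).
$$

Subtracting the two splits proves (ii).

The global maximizers of $h_2(\mathcal A_r)$ are exactly the times at which $\mathcal A_r=1/2$. For $\beta=0$, we have $a_r(s)=\mathbb P(J\theta_r|G|\le1/s)$, so $1/a_r^{-1}(1/2)$ is the median of $J\theta_r|G|$. This proves (i).

For (iii), we first show that $\sup_s\Psi_r(s,\rho)>\Psi_r(0,\rho)$ for each $\rho\le\bar\rho$. If $\beta=0$ and $\rho<1$, then $\Psi_r(0,\rho)=0<\Psi_r(s,\rho)$ for $s>0$.

In the other case, the bound on $\beta$ gives $P_r(0,\rho)\ge\frac12+2c$ for some $c>0$. Shifting a centered Gaussian or increasing its variance reduces the mass of $[-1,1]$, so $P_r(s,\rho)\le P_r(0,\rho)$. For small $s$, we have $P_r(s,\rho)\ge\frac12+c$ unless $|G|\ge c'/s$. Since $h_2'\le-c''<0$ on $[\frac12+c,1)$,

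$$
\Psi_r(s,\rho)-\Psi_r(0,\rho)\ge c''\big(a_r(0)-a_r(s)\big)-C\,\mathbb P(|G|\ge c'/s).
$$

Fatou's lemma gives $\liminf_{s\to0}s^{-2}(a_r(0)-a_r(s))>0$. The right side is therefore positive for small $s$.

The function $\Psi_r$ is continuous, and it vanishes uniformly in $\rho$ as $s\to\infty$. By compactness of $[0,\bar\rho]$, its near-maximizers lie in a fixed compact subset of $(0,\infty)$, and the graph of its maximizers is compact. The uniform convergence in Lemma 3.1 now shows that $\mathrm{MI}_r$ attains its maximum, and that $(\rho_\epsilon,s(t))$ approaches this graph at every maximizing time. Comparing the two splits proves (iii). ∎

*Proof of Proposition 3.1.* If $D$ is constant, then $\nu_\parallel=D\theta>D\theta^2=\nu$. In general, $\chi D\theta=1-\theta\ge0$ and $\mathbb E(1-\theta)^2=\lambda$. By Cauchy–Schwarz,

$$
\chi(\nu_\parallel-\nu)=\lambda-\mathbb E[(1-Z^2)(1-\theta)]\ge\lambda-\sqrt{\lambda\lambda_0},
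$$

where

$$
\lambda_0=\mathbb E(1-Z^2)_+^2=2\,\mathbb P(|Z|\le1)-\frac4{\sqrt{2\pi e}}<0.398 .
$$

Hence (E) holds for $\lambda\ge0.4$. ∎

*Proof of Corollary 3.1.* Here $\theta=1-\sqrt\lambda$, $\nu=\theta^2$, $\chi_{\rm gen}=\lambda/(1-\lambda)$ and $\chi_{\rm emp}=\lambda$. The equation $a_r(s)=1/2$ reads $s^2\theta_r^2+\beta\chi_r=c_*$. Solve for $s$ on each split. ∎

*Proof of Corollary 3.2.* (a) Write $\bar M=\mathbb E[1/D]$. As $\lambda\uparrow1$, we have $\chi\to\infty$ and $\chi\theta\uparrow1/D$. Monotone convergence gives

$$
\chi(1-\lambda)=\mathbb E[\chi\theta(2-\theta)]\to2\bar M,\qquad\chi^2\nu\to\bar M .
$$

Thus $\chi\sim\bar M/(1-\sqrt\lambda)$ and $\nu\sim(1-\sqrt\lambda)^2/\bar M$. The $p$-quantile of $\chi J\theta|G|$ converges to that of $J|G|/D$, which is positive and finite. Hence $\nu\Delta(p)=\log\chi+O(1)$, and (a) follows.

(b) If $D$ is constant, then $\Delta(p)=\nu^{-1}\log(1/\theta)$ for all $p$. Conversely, if $\Delta$ is constant, then $cJ\theta|G|$ and $J|G|$ have the same quantiles for some $c>0$. The characteristic function of $\log|G|$ is $2^{i\omega/2}\Gamma(\frac{1+i\omega}2)/\sqrt\pi$, which never vanishes. Dividing by it shows that $cJ\theta$ and $J$ have the same law.

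If $J$ is constant, then $\theta$ is constant, and so is $D$. If $J=D$, the increasing map $a\mapsto ca/(1+\chi a)$ preserves the law of $D$ and therefore fixes all its quantiles. It has at most one positive fixed point, so $D$ is constant. ∎
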